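# Online Pricing of Forward-Looking Distributed Energy Storage: A Square-Root Threshold for the Mileage Fee

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online incentive schemes for distribution networks post one price per time slot and rely on short slots in place of bargaining. This paper asks whether that works when price-taking owners of storage minimize their own expected costs. Let $h$ be the slot length. Suppose that prices are capped, that the optimal prices and schedules move like diffusions, and that customers learn part of each price movement before it can be posted. For a fixed finite storage fleet and one elastic unit with a nondegenerate optimum, we prove that no posted price makes the tracking error vanish as $h\to0$. We then add a fee of $\rho/2$ times the squared change in metered power. The error floor persists while $\rho$ is below a small multiple of $\sqrt h$. For $0<\rho\le1$, an optimistic dual ascent that uses no customer model has a unique equilibrium, with excess cost $O(\rho h)$ and mean-square constraint violation $O(h/\rho^2)$. This guarantee holds for arbitrary convex customers on any linearized network. For one storage device and one elastic unit, with $h$ and $\rho$ small, the least mean-square tracking error over all posted prices is $\Theta(\min\{1,h/\rho^2\})$.**

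***Index Terms*—Active distribution networks, online optimization, incentives, energy storage, inverter air conditioners, fundamental limits.**

## I. INTRODUCTION

Active distribution networks (ADNs) obtain much of their flexibility from devices that the operator does not own. Batteries and inverter air conditioners (IACs) must therefore be steered by incentives. Bargaining until prices converge is too slow for real-time services, so online schemes post a price, measure the outcome, and correct the price in the next slot. Their premise is that a lag of one slot does little harm when slots are short.

This premise is well supported when each device responds to the current signal alone [2]–[4]. Fan *et al.* [1] carry it to devices with time-coupling constraints through their Lyapunov optimization-based online distributed (LOOD) algorithm. There, customers solve a prescribed one-slot problem that includes a virtual queue, and a small error in the incentive gives a small error in power. The queue term, however, appears in neither the customer's bill nor the customer's discomfort. An owner who minimizes those two will look ahead. Whether posted incentives can replace direct control depends on what such owners do.

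Earlier work treats neighboring questions. Roozbehani *et al.* [5] show that certain ex-ante pricing rules become unstable when demand is very elastic, and [6] settles changes in consumption at an ex-post price. Gast *et al.* [7] prove efficiency with forward-looking loads when the price clears the market in every slot. Chen and Tong [8] show that uniform prices cannot, in general, exactly support a rolling-window dispatch of marginal storage units. Tsitsiklis and Xu [9] price demand fluctuations to reflect their cost to suppliers. In finance, Budish *et al.* [10] observe that speed does not remove the exploitation of stale quotes. To our knowledge, no earlier result gives a tracking limit for constrained storage that covers all posted prices, or determines how large a fee is needed to escape it.

This paper does both, for price-taking customers and capped prices. The contributions are as follows.

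(1) We show that accurate prices do not give accurate power. If a posted price is close to a diffusive optimal price that the operator cannot fully predict, then every optimizing storage device sits at a power limit in a non-vanishing fraction of slots. The result allows hard state limits and any pricing rule, including nonlinear, randomized and filtered ones.

(2) We give a tariff, still fully known before each slot, that restores tracking. It combines a quadratic mileage fee with one optimistic dual step per slot. It applies to arbitrary convex time-coupled customers and linear network constraints. Its benchmark is the optimal non-anticipative policy under direct control.

(3) Under regularity and nondegeneracy assumptions, we locate the necessary fee weight at order $\sqrt h$ for each fixed finite fleet. For one storage device, the upper and lower bounds match for all small $h$ and $\rho$.

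Section II gives the models. Section III explains why a price alone fails and presents the algorithm. Section IV contains the main results, Section V two analytical case studies, and Section VI the conclusion. Proofs are in the appendices.

*Notations:*

Slots $t=1,\dots,T$ have length $h\le1$, with $hT\ge1$. Uncertainty is a finite scenario tree of any size, with information

$$\mathcal F_0\subseteq\mathcal G_1\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal G_T\subseteq\mathcal F_T .$$

The operator knows $\mathcal G_t$, which includes its own random choices, when it sets the price for slot $t$. Customers know $\mathcal F_t$ when they act. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\Delta y^t=y^t-y^{t-1}$, and

$$\langle y\rangle=\frac1T\sum_{t=1}^T\mathbb E y^t,\qquad \|y\|^2=\langle|y|^2\rangle,\qquad \mathrm{fr}\{\mathcal M_t\}=\langle 1_{\mathcal M}\rangle .$$

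Here $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$ norm. For a matrix, $\|A\|$ is the spectral norm. Prices and multipliers equal $0$ at $t=0$, and powers have given initial values.

*Definitions:*

1). A process $y$ is *adapted* if $y^t$ is $\mathcal F_t$-measurable, and *posted* if $y^t$ is $\mathcal G_t$-measurable.

2). Its *mileage* is $Q(y)=\|\Delta y\|^2$ and its *drift* is $D(y)=\langle|\mathbb E_{t-1}\Delta y^t|_1\rangle$. Both are $O(h)$ for a discretized diffusion with bounded coefficients.

3). A scalar process $y$ is *$(n,s,\pi)$-unpredictable* on events $\mathcal M_t$, where $s,\pi>0$, if any $n$ posted guesses $\hat y_1,\dots,\hat y_n$ satisfy

$$\mathrm{fr}\Big\{\mathcal M_t,\ \min_j|y^t-\hat y_j^t|\ge s\sqrt h\Big\}\ge\pi. \tag{1}$$

## II. SYSTEM MODELS

### A. Node Models

Customer $i$ chooses an adapted metered power schedule $z_i\in\mathcal Z_i$ and incurs a time-average expected utility loss $U_i(z_i)$. Both may couple all slots.

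*Assumption 1:* Each $\mathcal Z_i$ is nonempty, compact and convex. Each $U_i$ is finite, convex and lower semicontinuous on $\mathcal Z_i$.

The lower bounds concern two kinds of customer, each with its own meter.

*1) Storage Model:* The power $u$ and the state $x$ obey

$$x^t=\eta x^{t-1}+h(u^t-w^t),\qquad |x^t|\le X,\qquad \underline u\le u^t\le\bar u, \tag{2}$$

where $\eta=1-\gamma h\in(0,1]$ and the initial values respect the limits. The baseline $w$ is adapted, with $\underline u<w^t<\bar u$. Put $R=\bar u-\underline u$, and call $u^t$ *saturated* if it equals $\underline u$ or $\bar u$.

The loss is $\langle\varphi(x)\rangle$, where $\varphi$ is convex and differentiable and $|\varphi'|\le\gamma M_0$ on $[-X,X]$ for some constant $M_0$. The IAC of [1] has $\gamma>0$ and quadratic $\varphi$. Its state is the scaled deviation from the temperature setpoint, and $w$ is the power that holds the setpoint. A battery without conversion losses has $\varphi=0$.

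*2) Elastic Model:* The power $v^t$ lies between adapted limits inside a fixed bounded interval. The loss is $\langle v^2\rangle/(2\kappa)$ with $\kappa>0$. Photovoltaic curtailment is an example.

### B. Network Model

As in [1], the power flow is linearized. Voltage limits and the substation tracking request form $K$ inequalities

$$g^t(z):=\sum_iA_iz_i^t-b^t=Az^t-b^t\le0, \tag{3}$$

with $A\ne0$ and $b$ adapted. Let $\bar g$ bound every entry of the positive part $g_+$ over all schedules.

### C. Problem Formulation

Direct control minimizes $U(z)=\sum_iU_i(z_i)$ subject to (3) in every slot and scenario. We assume that this problem has a solution $z^*$ with an adapted multiplier $d^*\ge0$, so that

$$\ell(z):=U(z)-U(z^*)+\langle d^*\!\cdot g(z)\rangle\ge0\quad\text{for all } z\in\textstyle\prod_i\mathcal Z_i. \tag{4}$$

The optimal nodal price is $p_i^*=A_i^{\mathsf T}d^*$. It is adapted but usually not posted.

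Under incentive control, customer $i$ faces a posted price $p_i$ and a fee weight $\rho\in[0,1]$. A *best response* minimizes

$$U_i(z_i)+\langle p_i\cdot z_i\rangle+\frac\rho2Q(z_i) \tag{5}$$

over $\mathcal Z_i$. The customer takes the price process as given, but does not know its future realization. The incentive in [1] has $\rho=0$. Any equilibrium of any causal pricing rule produces a posted price, so a lower bound over posted prices covers all such rules.

## III. MILEAGE-FEE ALGORITHM

### A. Why a Price Alone Fails

The marginal fee is $\rho Lu$, where

$$(Lu)^t=\Delta u^t-\mathbb E_t\Delta u^{t+1},\qquad \Delta u^{T+1}:=0 .$$

By the triangle and Jensen inequalities, $\|Lu\|^2\le4Q(u)$. Fix a price cap $\Lambda>0$ and put $M=\max\{M_0,\Lambda+2R\}$.

The first lemma describes the owner's marginal value of stored energy.

*Lemma 1:* Let $u$ be a best response of a storage device to a price with $|p^t|\le\Lambda$. There is an adapted process $\lambda$ with

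$$|\lambda^t|\le M,\qquad D(\lambda)\le Mh\,(R/X+3\gamma+2),$$

such that $\lambda^t=p^t+\rho(Lu)^t$ whenever $u^t$ is unsaturated.

*Proof:* See Appendix A.

The second lemma is a discrete form of the classical local-time estimate for semimartingales [11, Ch. VI]. A process with little drift cannot stay near zero while it keeps receiving surprises.

*Lemma 2:* Let $\nu$ be adapted, with $\nu^0=0$ and $|\nu^t|\le2M$. For $0<\alpha\le\omega$,

$$\mathrm{fr}\big\{|\nu^t|\le\omega,\ |\nu^t-\mathbb E_{t-1}\nu^t|\ge\alpha\big\}\le\frac{4\omega}{\alpha^2}\Big(D(\nu)+\frac{2M}T\Big).$$

*Proof:* See Appendix B.

*Theorem 1: (Accurate prices saturate storage)* Let $y$ be adapted, with $|y^t|\le\Lambda$ and $D(y)\le Bh$. Let $u$ be a best response of a storage device to a posted price with $|p^t|\le\Lambda$. Put $\Gamma=B+M(R/X+3\gamma+4)$. There is a posted process $\hat y$ such that, for all $s>0$ and all events $\mathcal M_t$,

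$$\begin{aligned}&\mathrm{fr}\big\{\mathcal M_t,\ u^t\text{ unsaturated},\ |y^t-\hat y^t|\ge s\sqrt h\big\}\\&\qquad\le\frac8s\Big(\sqrt{\Gamma\langle|p-y|1_{\mathcal M}\rangle}+\Gamma\sqrt h\Big)+\frac{16\rho^2Q(u)}{s^2h}.\end{aligned} \tag{6}$$

*Proof:* See Appendix C.

To see the mechanism, take $\rho=0$ and $y=p^*$. An unsaturated device has $\lambda^t=p^t$, so its marginal value was already known to the operator. But a marginal value that stays near $p^*$ must share the surprises of $p^*$. These two requirements conflict, however short the slot is.

*Corollary 1: (Any network and fleet)* Let $\rho=0$. Suppose that a storage device and an elastic unit at the same node both best respond to a posted price $p$, where $|p^t|,|p^{*t}|\le\Lambda$ and $D(p^*)\le Bh$. Suppose that $p^*$ is $(1,s,\pi)$-unpredictable on events $\mathcal M_t$ on which $v^{*t}$ is at least $m>0$ from its limits. Then, whatever the other customers do,

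$$\mathrm{fr}\{\mathcal M_t,\ u^t\text{ saturated}\}\ge\pi-C\big(\ell(z)^{1/4}+\sqrt h\big), \tag{7}$$

where $C$ depends only on $\Gamma,s,\kappa,\Lambda$ and $m$.

*Proof:* See Appendix C.

*Remark 1:* The quantity $\ell(z)$ is small whenever the excess cost and the violation are small and $d^*$ is bounded. The events $\mathcal M_t$ may consist only of slots in which the optimal storage power is unsaturated. Near-efficiency then forces an inverter to its limits when it should be modulating. This does not contradict [1], whose customers follow a prescribed rule.

### B. Online Algorithm

The last term of (6) shows a way out. With a fee, a small change in power can absorb the surprise in marginal value. The following algorithm uses this.

---

**Mileage-Fee Algorithm**

**Initialization:** The operator announces $\rho>0$ and sets $\delta=\rho/(12\|A\|^2)$ and $d^0=0$. It measures $g^0$ and sets $g^{-1}=g^0$.

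**for** $t=1,\dots,T$

[P1] The operator computes the projection

$$d^t=P_{[0,\Lambda]^K}\big[d^{t-1}+\delta(2g^{t-1}-g^{t-2})\big]. \tag{8}$$

[P2] It posts $p_i^t=A_i^{\mathsf T}d^t$ to each customer.

[P3] Customer $i$ chooses $z_i^t$ and pays $h\big(p_i^t\cdot z_i^t+\frac\rho2|\Delta z_i^t|^2\big)$.

[P4] The operator measures $g^t$.

**end for**

---

Customers send no bids, and the step size does not depend on their costs or dynamics. An *equilibrium* is a pair $(z,d)$ in which $z$ generates $d$ through (8) and each $z_i$ is a best response to $A_i^{\mathsf T}d$.

*Remark 2:* Update (8) is the forward-reflected step of Malitsky and Tam [12], and our estimate for it follows the optimistic regret technique of [13]. Quadratic penalties between successive iterations are standard in batch coordination [14]. Here the penalty links successive physical slots, and customers anticipate it.

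## IV. PERFORMANCE ANALYSIS

*Theorem 2: (Guarantee with the fee)* Under Assumption 1, the algorithm has exactly one equilibrium.

Suppose further that all entries of $d^*$ are at most $\Lambda/2$. Let $z\in\prod_i\mathcal Z_i$ generate $d$ through (8). Suppose that, at these prices, the sum of the objectives (5) at $z$ exceeds its value at $z^*$ by at most $\varepsilon\ge0$. At equilibrium one may take $\varepsilon=0$. Put

$$S_0=\frac\rho2Q(z^*)+3\delta Q(b)+\varepsilon,\qquad S=S_0+\frac{Q(d^*)+\Lambda D(d^*)}\delta .$$

Then

$$U(z)-U(z^*)\le S_0, \tag{9a}$$

$$\|g_+(z)\|^2\le\Big(\frac{14}\delta+\frac{4\bar g}\Lambda\Big)S, \tag{9b}$$

$$\frac\rho4Q(z)+\frac{Q(d)}{4\delta}\le S. \tag{9c}$$

*Proof:* See Appendix D.

Substitution gives the following rates.

*Corollary 2: (Diffusive data)* In the setting of Theorem 2, let $Q(z^*)$, $Q(b)$, $Q(d^*)$ and $D(d^*)$ be $O(h)$, with $A$, $\Lambda$ and $\bar g$ fixed. At equilibrium, uniformly in $T$:

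- the excess utility loss is $O(\rho h)$;
- the mean-square violation is $O(h/\rho^2)$;
- the fees paid per unit time are $O(h/\rho)$;
- the price mileage $Q(d)$ is $O(h)$.

For fixed $\rho$, the fees therefore vanish together with the error. No strong convexity of the utility losses is needed.

We now show that the fee is necessary. Consider $n$ storage devices, possibly all different, and one elastic unit. They face a common price and must track an adapted request $r$. The tracking error is

$$e^t=\sum_{j=1}^nu_j^t+v^t-r^t,\qquad e^0=0,$$

so that $g=(e,-e)$. Let $\mathcal V$ be the finite set of values of $\sum_ju_j$ at which all $n$ devices are saturated.

*Assumption 2:* There are positive constants $B,m,s,\pi$ such that:

(a) $|p^{*t}|\le\Lambda/2$, and $Q(z^*),Q(p^*),D(p^*)\le Bh$;

(b) $v^{*t}$ is always at least $m$ from its limits;

(c) $p^*$ is $(n,s,\pi)$-unpredictable on $\mathcal M_t=\{\mathrm{dist}(\sum_ju_j^{*t},\mathcal V)\ge m\}$.

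Let $\mathcal E(h,\rho)$ be the infimum of $\|e\|^2$ over all posted prices with $|p^t|\le\Lambda$ and all best responses to them. The operator may thus know the whole model and break the customers' ties.

*Theorem 3: (Main results)* Under Assumption 2, there are constants $c,C>0$ such that the following hold for $h\le c$. The constants depend only on $n,\Lambda,B,m,s,\pi$ and the device parameters, and not on $h$, $\rho$, $T$ or the scenario tree.

(i) If $0\le\rho\le c\sqrt h$, then $\mathcal E(h,\rho)\ge c$.

(ii) If $0<\rho\le1$, then $\mathcal E(h,\rho)\le Ch/\rho^2$, and the equilibrium of the mileage-fee algorithm meets this bound.

(iii) If $n=1$ and $0<\rho\le c$, then

$$c\min\{1,h/\rho^2\}\le\mathcal E(h,\rho)\le C\min\{1,h/\rho^2\}. \tag{10}$$

*Proof:* See Appendix E.

*Remark 3:* The price $p^*$, which converged bargaining would find, supports zero tracking error. By (i) with $\rho=0$, a lag of one slot leaves an error that faster sampling cannot remove.

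## V. CASE STUDY

Both studies are analytical.

### A. An Instance with Hard Limits

Let $h\le1/4$ and $hT\ge2$. Take $n$ IACs with $\gamma=1$, $X=2$ and $\varphi(x)=x^2/2$. Measure power from the baseline, so that $w=0$, and give device $j$ the limits $\pm2^jn$. The elastic unit has $\kappa=1$ and limits $\pm2$. All initial values are zero, and $\Lambda=2$.

Given $\mathcal G_t$, let the $\mathcal F_t$-measurable noise $\xi^t$ be uniform on $\{-1,-1+2/n,\dots,1\}$. Starting from $f^0=x^{*0}=0$, define

$$\begin{aligned}f^t&=\eta f^{t-1}+\tfrac{\sqrt h}3\,\xi^t\,1\{|f^{t-1}|\le\tfrac12\},&x^{*t}&=\eta x^{*,t-1}+hf^t,\\ p^{*t}&=-h\sum_{k=0}^{T-t}\eta^k\,\mathbb E_tx^{*,t+k},&r^t&=nf^t-p^{*t}.\end{aligned} \tag{11}$$

Appendix F verifies Assumption 2 with $B=n+2$, $m=1$, $s=1/(60n)$ and $\pi=1/(4n+4)$. Theorem 3 therefore applies for every $n$, uniformly as $h\to0$.

### B. Size of the Floor without Limits

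The constant in Theorem 3(i) can be small and depends on $n$. When the limits are removed, the floor can be computed exactly for any fleet.

*Proposition 1:* Remove all power limits, state limits and price caps, and let $\rho=0$. Let device $j$ have $\varphi_j(x)=a_jx^2/2$ with $a_j>0$, and $w_j=x_j^0=0$. Let $r^t=\theta r^{t-1}+\xi^t$, with $r^0=0$, $0\le\theta<1$, $\mathbb E[\xi^t\mid\mathcal G_t]=0$ and $\mathbb E(\xi^t)^2=\sigma^2>0$. Define $\zeta\in(0,1)$ by

$$\zeta+\frac1\zeta=\frac{\kappa h^2+\sum_j(1+\eta_j^2)/a_j}{\sum_j\eta_j/a_j}.$$

Then

$$\lim_{T\to\infty}\ \min_{p\text{ posted}}\frac{\|e\|^2}{\|r\|^2}=1-\Big(\frac{\theta-\zeta}{1-\theta\zeta}\Big)^2. \tag{12}$$

*Proof:* See Appendix G. The argument is of the type used for classical linear tracking limits [15].

Put $\theta=1-\beta h$ with $\beta>0$, and $\tau^2=(\sum_j1/a_j)/(\kappa+\sum_j\gamma_j^2/a_j)$. Then $\zeta=1-h/\tau+o(h)$, so (12) tends to $4\beta\tau/(1+\beta\tau)^2$ as $h\to0$. Table I gives some values. When the correlation time of the request equals $\tau$, the best posted price does no better in the limit than a zero price.

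**TABLE I. SHARE OF THE REQUEST'S VARIANCE LEFT UNTRACKED AS $h\to0$**

| $\beta\tau$ | 0.1 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
| Best posted price, no fee | 33% | 89% | 100% | 89% | 33% |

By comparison, direct control with the same lag can command $\theta r^{t-1}$. It leaves the share $1-\theta^2$, which tends to zero.

## VI. CONCLUSION

Under Assumption 2, short slots cannot replace bargaining when storage owners optimize against a posted price alone. A quadratic mileage fee repairs this, and the transition occurs at a weight of order $\sqrt h$. With a fixed weight and diffusive data, one measurement and one price update per slot approach the performance of optimal direct control.

The lower bounds concern exact best responses. All results assume price-taking customers with common information and a linear network, and violations are bounded in mean square. For $n>1$, we have located the threshold but have not proved the matching rate (10). Whether the floor with hard limits is uniform in $n$ also remains open.

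## REFERENCES

[1] S. Fan, G. He, X. Zhou, and M. Cui, "Online optimization for networked distributed energy resources with time-coupling constraints," preprint, version of Oct. 2023.

[2] X. Zhou, E. Dall'Anese, L. Chen, and A. Simonetto, "An incentive-based online optimization framework for distribution grids," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[3] A. Bernstein and E. Dall'Anese, "Real-time feedback-based optimization of distribution grids: a unified approach," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

[4] G. Cavraro, A. Bernstein, and E. Dall'Anese, "Demand response under stochastic, price-dependent user behavior," arXiv:2603.15983, 2026.

[5] M. Roozbehani, M. A. Dahleh, and S. K. Mitter, "Volatility of power grids under real-time pricing," *IEEE Trans. Power Syst.*, vol. 27, no. 4, 2012.

[6] M. Roozbehani, M. Rinehart, M. A. Dahleh, S. K. Mitter, D. Obradovic, and H. Mangesius, "Analysis of competitive electricity markets under a new model of real-time retail pricing with ex-post adjustment," in *Proc. Int. Conf. European Energy Market*, 2011.

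[7] N. Gast, J.-Y. Le Boudec, and D.-C. Tomozei, "Impact of demand-response on the efficiency and prices in real-time electricity markets," in *Proc. ACM e-Energy*, 2014.

[8] C. Chen and L. Tong, "Pricing real-time stochastic storage operations," arXiv:2204.08140, 2022.

[9] J. N. Tsitsiklis and Y. Xu, "Pricing of fluctuations in electricity markets," arXiv:1207.2848, 2012.

[10] E. Budish, P. Cramton, and J. Shim, "The high-frequency trading arms race: frequent batch auctions as a market design response," *Q. J. Econ.*, vol. 130, no. 4, 2015.

[11] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[12] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, vol. 30, no. 2, 2020.

[13] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," in *Proc. NIPS*, 2013.

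[14] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[15] L. Qiu and E. J. Davison, "Performance limitations of non-minimum phase systems in the servomechanism problem," *Automatica*, vol. 29, no. 2, 1993.

## APPENDIX A: PROOF OF LEMMA 1

The customer solves a finite convex program with a differentiable objective and polyhedral constraints, so the Karush–Kuhn–Tucker conditions hold. Multiply (5) by $hT$ and add $\mathbb E\sum_t\lambda^t[x^t-\eta x^{t-1}-h(u^t-w^t)]$. With $\lambda^{T+1}=0$, the conditions give adapted $\lambda$ and $\mu$ such that

$$\lambda^t=\eta\,\mathbb E_t\lambda^{t+1}-h\varphi'(x^t)-\mu^t,\qquad\mu^tx^t=X|\mu^t|, \tag{13}$$

$$\lambda^t\ge p^t+\rho(Lu)^t\ \text{ if }u^t>\underline u,\qquad\lambda^t\le p^t+\rho(Lu)^t\ \text{ if }u^t<\bar u. \tag{14}$$

The equality in unsaturated slots follows from (14).

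We prove $|\lambda^t|\le M$ by backward induction. If $|\lambda^{t+1}|\le M$, then $|\lambda^t+\mu^t|\le\eta M+\gamma hM_0\le M$. This settles the case $\mu^t=0$. If $\mu^t>0$, then $\lambda^t\le M$ and $x^t=X$. The dynamics give $u^t\ge w^t>\underline u$. Since $|Lu|\le2R$, (14) yields $\lambda^t\ge-\Lambda-2R\ge-M$. The case $\mu^t<0$ is symmetric.

Next, multiply (13) by $x^t$, take expectations, and sum by parts:

$$\begin{aligned}X\sum_t\mathbb E|\mu^t|&=-h\sum_t\mathbb E\big[\lambda^t(u^t-w^t)+\varphi'(x^t)x^t\big]-\eta\,\mathbb E[\lambda^1x^0]\\&\le hTM(R+\gamma X)+MX.\end{aligned}$$

By (13), $|\mathbb E_t\lambda^{t+1}-\lambda^t|\le2\gamma hM+|\mu^t|$ for $t\ge1$. Also $|\mathbb E_0\lambda^1|\le M$. Hence $D(\lambda)\le Mh(R/X+3\gamma)+2M/T$, and $1/T\le h$ completes the proof. ∎

## APPENDIX B: PROOF OF LEMMA 2

Let $\Phi$ be the convex $C^1$ function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''=1_{[-2\omega,2\omega]}$ almost everywhere. It is $2\omega$-Lipschitz. Put $\bar\nu^t=\mathbb E_{t-1}\nu^t$ and

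$$I^t=\Phi(\nu^t)-\Phi(\bar\nu^t)-\Phi'(\bar\nu^t)(\nu^t-\bar\nu^t)=\int_{\bar\nu^t}^{\nu^t}(\nu^t-q)\Phi''(q)\,dq\ge0 .$$

On the event in the lemma, the range of integration contains a segment of length $\alpha$ that ends at $\nu^t$. This segment lies in $[-2\omega,2\omega]$, so $I^t\ge\alpha^2/2$.

The linear term of $I^t$ has mean zero. Therefore

$$\mathbb EI^t\le\mathbb E\Phi(\nu^t)-\mathbb E\Phi(\nu^{t-1})+2\omega\,\mathbb E|\bar\nu^t-\nu^{t-1}| .$$

Summing and using $\Phi(\nu^T)\le4\omega M$ gives $\langle I\rangle\le2\omega(D(\nu)+2M/T)$. Markov's inequality finishes the proof. ∎

## APPENDIX C: PROOFS OF THEOREM 1 AND COROLLARY 1

Take $\lambda$ from Lemma 1 and put $\nu=\lambda-y$. Then $|\nu^t|\le2M$ and $D(\nu)+2M/T\le\Gamma h$. The process $\hat y^t=p^t-\mathbb E_{t-1}\nu^t$ is posted. In an unsaturated slot,

$$\nu^t=p^t-y^t+\rho(Lu)^t,\qquad\nu^t-\mathbb E_{t-1}\nu^t=\hat y^t-y^t+\rho(Lu)^t .$$

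Let $\alpha=s\sqrt h/2$ and $\omega_0>0$. On the event in (6), at least one of the following holds.

1. $\rho|(Lu)^t|\ge\alpha$. This has frequency at most $4\rho^2Q(u)/\alpha^2=16\rho^2Q(u)/(s^2h)$.
2. $\mathcal M_t$ occurs and $|p^t-y^t|>\omega_0$. This has frequency at most $\langle|p-y|1_{\mathcal M}\rangle/\omega_0$.
3. $|\nu^t|\le\omega_0+\alpha$ and $|\nu^t-\mathbb E_{t-1}\nu^t|\ge\alpha$. By Lemma 2, this has frequency at most $16\Gamma(\omega_0+\alpha)/s^2$.

Adding these bounds and taking the infimum over $\omega_0$ gives (6).

For the corollary, (4) at $z^*$ and feasibility give $\langle d^*\!\cdot g(z^*)\rangle=0$. Thus

$$\ell(z)=\sum_i\big[U_i(z_i)-U_i(z_i^*)+\langle p_i^*\cdot(z_i-z_i^*)\rangle\big]\ge\frac{\|v-v^*\|^2}{2\kappa}. \tag{15}$$

Indeed, by (4) each bracket is minimized at $z_i^*$, and the bracket of the elastic unit is $1/\kappa$-strongly convex.

Now suppose that $v^{*t}$ is at least $m$ from its limits, so that $v^{*t}=-\kappa p^{*t}$. If $v^t$ is not at a limit, then $v^t/\kappa+p^t+\rho(Lv)^t=0$. Otherwise $|v^t-v^{*t}|\ge m$, while $|p^t-p^{*t}|\le2\Lambda$. In both cases, and for any $\rho$,

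$$|p^t-p^{*t}|\le\Big(\frac1\kappa+\frac{2\Lambda}m\Big)|v^t-v^{*t}|+\rho|(Lv)^t|. \tag{16}$$

For $\rho=0$, (15) and (16) give $\langle|p-p^*|1_{\mathcal M}\rangle\le(1/\kappa+2\Lambda/m)\sqrt{2\kappa\ell(z)}$. Subtracting (6) from (1), with $y=p^*$, gives (7). ∎

## APPENDIX D: PROOF OF THEOREM 2

*Step 1: The price update.* By (8), there is a vector $\chi^t$ in the normal cone of $[0,\Lambda]^K$ at $d^t$ such that

$$\Delta d^t+\chi^t=\delta(g^t-\Delta g^t+\Delta g^{t-1}),\qquad\Delta g^0=0. \tag{17}$$

Let $y$ be either $0$ or $d^*$. Put $q=y-d$ and $\Psi^t=\frac12|q^t|^2-\delta\Delta g^t\cdot q^t$. Take the inner product of (17) with $q^t$ and use $q^t+\Delta d^t=q^{t-1}+\Delta y^t$. This gives the identity

$$\begin{aligned}(\delta g^t-\chi^t)\cdot q^t={}&\Psi^{t-1}-\Psi^t+q^{t-1}\!\cdot\Delta y^t+\tfrac12|\Delta y^t|^2-\tfrac12|\Delta d^t|^2\\&+\delta\Delta g^{t-1}\!\cdot(\Delta d^t-\Delta y^t).\end{aligned}$$

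The last term is at most $\frac14|\Delta d^t|^2+\frac12|\Delta y^t|^2+\frac32\delta^2|\Delta g^{t-1}|^2$. Moreover, $\Psi^0=0$ and $-\Psi^T\le\frac12\delta^2|\Delta g^T|^2$. The vector $q^{t-1}$ is $\mathcal F_{t-1}$-measurable, with entries in $[-\Lambda,\Lambda]$. Averaging therefore yields

$$\delta\langle g\cdot q\rangle-\langle\chi\cdot q\rangle+\tfrac14Q(d)\le Q(y)+\Lambda D(y)+\tfrac32\delta^2Q(g). \tag{18}$$

*Step 2: Existence and uniqueness.* On processes that start at zero, $Q^{1/2}$ is a norm. Hence (5) is strongly convex and has a unique minimizer. Let $\tilde d$ be the difference of two multiplier processes, and $\tilde z$ the difference of the best responses to them. Adding the two strong-convexity inequalities gives

$$\rho Q(\tilde z)\le-\langle\tilde d\cdot A\tilde z\rangle. \tag{19}$$

The best response is thus continuous in $d$. Composing it with (8) gives a continuous self-map of the compact convex set of posted $[0,\Lambda]^K$-valued processes. Brouwer's theorem provides an equilibrium.

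The differences between two equilibria satisfy (17) with $\tilde g=A\tilde z$. Normal cones are monotone, so $\tilde\chi\cdot\tilde d\ge0$. For $y=0$, the derivation of (18) used only (17), so it applies to these differences:

$$-\langle\tilde d\cdot A\tilde z\rangle\le\tfrac32\delta\|A\|^2Q(\tilde z)=\tfrac\rho8Q(\tilde z).$$

With (19), this gives $\tilde z=0$, and then $\tilde d=0$.

*Step 3: Cost and mileage.* Since $d\ge0$ and $g(z^*)\le0$, the hypothesis on the customers implies

$$U(z)-U(z^*)+\tfrac\rho2Q(z)+\langle d\cdot g\rangle\le\tfrac\rho2Q(z^*)+\varepsilon. \tag{20}$$

From $Q(g)\le2\|A\|^2Q(z)+2Q(b)$ we get $\frac32\delta Q(g)\le\frac\rho4Q(z)+3\delta Q(b)$.

An entry of $\chi^t$ is positive only where $d^t$ equals $\Lambda$, and negative only where $d^t$ equals $0$. Since $0\le y\le\Lambda/2$, it follows that $-\chi^t\cdot q^t\ge\frac\Lambda2|\chi_+^t|_1$.

Divide (18) by $\delta$ and add (20). The choice $y=0$ gives (9a). The choice $y=d^*$ gives

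$$\ell(z)+\frac\rho4Q(z)+\frac{Q(d)}{4\delta}+\frac\Lambda{2\delta}\langle|\chi_+|_1\rangle\le S. \tag{21}$$

Every term on the left is nonnegative, which proves (9c).

*Step 4: Violation.* By (17), $g^t=\chi^t/\delta+\psi^t$, where $\psi^t=\Delta d^t/\delta+\Delta g^t-\Delta g^{t-1}$. Entrywise,

$$g_+^2\le\bar g\chi_+/\delta+\tfrac12g_+^2+\tfrac12\psi^2 .$$

Also $\|\psi\|^2\le2Q(d)/\delta^2+8Q(g)$. Hence

$$\|g_+\|^2\le\frac{2\bar g}\delta\langle|\chi_+|_1\rangle+\frac{2Q(d)}{\delta^2}+\frac{4\rho}{3\delta}Q(z)+16Q(b).$$

By (21), the first three terms total at most $(4\bar g/\Lambda+8/\delta)S$. The last is at most $16S/(3\delta)$. This proves (9b). ∎

## APPENDIX E: PROOF OF THEOREM 3

Below, $C$ denotes constants with the dependence stated in the theorem.

*Upper bounds.* Here $\|A\|^2=2(n+1)$ and $p=d_1-d_2$, so the algorithm respects the price cap. Both constraints bind at $z^*$. For $t\ge1$ we may therefore take

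$$d^{*t}=\big(\Lambda/4+p^{*t}/2,\ \Lambda/4-p^{*t}/2\big)\in[0,\Lambda/2]^2 .$$

Assumption 2(a) and $1/T\le h$ give $Q(d^*),D(d^*)\le Ch$. Since $r$ is the sum of the entries of $z^*$, we also have $Q(b)\le Ch$ and $|e^t|\le C$. Corollary 2 gives (ii). Together with $|e^t|\le C$, this gives the upper bound in (iii).

*Lower bounds.* Fix a posted price and best responses to it. Let tildes denote deviations from the optimum, and put $\bar e=\|e\|+\sqrt h$. Note that $e=\sum_j\tilde u_j+\tilde v$.

Each customer does at least as well in (5) as it would with $z_i^*$. Summing these inequalities and using (15),

$$\frac{\|\tilde v\|^2}{2\kappa}\le-\langle\tilde p\,e\rangle+\frac\rho2Q(z^*)\le\|\tilde p\|\,\|e\|+\frac{Bh}2 .$$

By Assumption 2(b), (16) holds in every slot. Since $\|Lv\|\le2\sqrt{Bh}+4\|\tilde v\|$, it gives $\|\tilde p\|\le C(\|\tilde v\|+\sqrt h)$. Thus $\|\tilde v\|^2\le C(\|\tilde v\|\bar e+\bar e^2)$, and so

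$$\|\tilde v\|+\|\tilde p\|+\Big\|\sum_j\tilde u_j\Big\|\le C\bar e. \tag{22}$$

Apply Theorem 1 to each device with $y=p^*$, obtaining guesses $\hat y_1,\dots,\hat y_n$. By Assumption 2(c), the event in (1) has frequency at least $\pi$. On that event there are two possibilities. Either some device is unsaturated, which (6) controls, or all are saturated. In the second case $|\sum_j\tilde u_j^t|\ge m$, which has frequency at most $C\bar e/m$ by (22). Hence

$$\pi\le C\big(\bar e+\sqrt{\bar e}\big)+\frac{C\rho^2}h\sum_jQ(u_j). \tag{23}$$

For (i), use $Q(u_j)\le R_j^2$. If $\rho/\sqrt h$ is small enough, the last term of (23) is at most $\pi/2$. Then $\bar e\ge c_1$ for a constant $c_1>0$, and $\|e\|\ge c_1/2$ once $\sqrt h\le c_1/2$.

For (iii), $n=1$, so (22) gives $Q(u_1)\le2Bh+8\|\tilde u_1\|^2\le C\bar e^2$. Then (23) implies $\bar e\ge c_2\min\{1,\sqrt h/\rho\}$ for a constant $c_2>0$. If $\sqrt h$ and $\rho$ are both at most $c_2/2$, subtracting $\sqrt h$ leaves $\|e\|\ge\frac{c_2}2\min\{1,\sqrt h/\rho\}$. ∎

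## APPENDIX F: VERIFICATION OF THE INSTANCE (11)

Induction gives $|f^t|\le1$, $|x^{*t}|\le1$ and $\mathbb E(f^t)^2\le1/9$. It follows that $|p^{*t}|\le1$ and $\mathbb P(|f^t|\le1/2)\ge5/9$.

The schedules $u_j^*=f$ and $v^*=-p^*$ track $r$ exactly. Each $u_j^*$ satisfies (13) and (14) with $\lambda=p=p^*$ and $\mu=\rho=0$, and $v^*$ is the best response to $p^*$. They are therefore optimal, with optimal price $p^*$.

Every point of $\mathcal V$ is an odd multiple of $2n$, while $|\sum_ju_j^{*t}|\le n$. So with $m=1$, condition (b) holds and $\mathcal M_t$ is the whole space.

Since $\mathbb E_tx^{*,t+k}=\eta^k(\eta x^{*,t-1}+h(k+1)f^t)$, we have

$$p^{*t}-\mathbb E_{t-1}p^{*t}=-\frac{\vartheta_t\sqrt h}3\,\xi^t\,1\{|f^{t-1}|\le\tfrac12\},\qquad\vartheta_t=h^2\sum_{k=0}^{T-t}(k+1)\eta^{2k}\le1 .$$

By (13) and $\mathbb E_0p^{*1}=0$, we have $|\mathbb E_{t-1}\Delta p^{*t}|\le2h$. Thus $D(p^*)\le2h$, $Q(p^*)\le2h$ and $Q(f)\le h$. This proves (a).

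If $T-t+1\ge1/h$, the first $\lceil1/h\rceil$ terms of $\vartheta_t$ have $\eta^{2k}\ge(3/4)^8>1/10$. Hence $\vartheta_t\ge1/20$, and this covers at least half of the slots.

In such a slot, suppose that $|f^{t-1}|\le1/2$. Given $\mathcal G_t$, the price $p^{*t}$ then takes $n+1$ equally likely values spaced at least $2s\sqrt h$ apart. Any $n$ guesses miss one of these values by at least $s\sqrt h$. The frequency in (1) is therefore at least $\frac12\cdot\frac59\cdot\frac1{n+1}\ge\pi$, which proves (c). ∎

## APPENDIX G: PROOF OF PROPOSITION 1

Without limits, (13) and (14) give $x_j^t=-(p^t-\eta_j\mathbb E_tp^{t+1})/(a_jh)$, with $p^{T+1}=0$. Also $u_j^t=(x_j^t-\eta_jx_j^{t-1})/h$ and $v=-\kappa p$.

Define

$$\Pi_k=\mathbb E_k-\mathbb E[\,\cdot\mid\mathcal G_k],\qquad\Pi_k'=\mathbb E[\,\cdot\mid\mathcal G_k]-\mathbb E_{k-1},$$

except that $\Pi_1'=\mathbb E[\,\cdot\mid\mathcal G_1]$. These are mutually orthogonal projections that sum to the identity on $\mathcal F_T$-measurable variables.

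Let $\Pi$ be $\Pi_k$ or $\Pi_k'$. It annihilates all variables of slots before $k$, and $\Pi\mathbb E_t=\Pi$ for $t\ge k$. As vectors indexed by $t=k,\dots,T$,

$$\Pi e=-H_k\Pi p-\Pi r,\qquad H_k=\kappa I+\sum_j\frac{W_jW_j^{\mathsf T}}{a_jh^2}\succ0,$$

where $W_j$ has $1$ on the diagonal and $-\eta_j$ on the subdiagonal.

An adapted price is posted exactly when $\Pi_kp^k=0$ for all $k$. Its other components are free. So each $\Pi_k'e$ can be made zero, while $H_k\Pi_kp$ ranges over the orthogonal complement of $H_k^{-1}(1,0,\dots,0)^{\mathsf T}$.

Put $l=T-k+1$. Solving the three-term recurrence given by the remaining rows of $H_k$ shows that this vector is proportional to $(\zeta^i-\zeta^{2l-i})_{i=0}^{l-1}$. Let $q^{(l)}$ be its normalization. Since $\Pi_kr^{k+i}=\theta^i\xi^k$,

$$\min_{p\text{ posted}}\|e\|^2=\frac{\sigma^2}T\sum_{l=1}^T\Big(\sum_{i=0}^{l-1}q_i^{(l)}\theta^i\Big)^2 .$$

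As $l\to\infty$, $q^{(l)}$ converges in $\ell_2$ to $(\sqrt{1-\zeta^2}\,\zeta^i)_{i\ge0}$. The minimum therefore tends to $\sigma^2(1-\zeta^2)/(1-\theta\zeta)^2$. Dividing by $\lim\|r\|^2=\sigma^2/(1-\theta^2)$ gives (12). ∎
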